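# Bandwidth sharing by paced windows: exponential convergence and packet-level accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Massoulié and Roberts showed that, in a lossless fluid network with a fixed set of window controlled flows, any static regime realizes a fair allocation determined by the scheduling discipline. They left open the search for a smoothing mechanism that brings the network to such a regime. We show that it suffices for each source to send at a rate equal to its unused window divided by a constant ε > 0, which is counted in the round trip time. With FIFO links, the rates then converge exponentially fast to the proportionally fair allocation corrected for round trip times, for every topology, all fixed propagation delays and every initial state. The exponent is at least of order ε², and this order cannot be improved in general. When all propagation delays are positive, the result extends to FIFO networks with packets and jitter of size δ, up to an error of order δ^β. Here β > 0 depends on the network and on ε, and takes the optimal value 1 in feedforward networks. In the fluid model we also prove global exponential convergence under longest queue first, square root and fair queueing scheduling.

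## 1 Introduction

A source that limits its unacknowledged data to a fixed window slows down automatically when queues build up. The share of bandwidth it obtains depends on how the links schedule their traffic. Massoulié and Roberts [9] identified these shares in a fluid model. If links are FIFO and route $r$ has window $B_r$ and round trip time $T_r$, the rates in a static regime maximize

$$\sum_r (B_r\log\lambda_r-T_r\lambda_r)$$

under the capacity constraints. This is Kelly's proportional fairness [7] with a correction for round trip times. Companion theorems link three other disciplines to maximum throughput, max-min fairness and minimum potential delay. None of these results says that the static regime is reached. The authors postulate a mechanism that smooths out bursts, leave its design open, and set packets aside.

Later work has addressed parts of this question. Mo and Walrand [10] design convergent window adaptations, taking the network to be in its static regime at each instant. Jacobsson et al. [6] and Tang et al. [11] model the transient behaviour, and find that oscillations can persist under constant windows. Walton [12] proves that the stationary throughputs of large closed product form networks tend to the proportionally fair rates. Hahne [4] shows that round robin with large link by link windows gives nearly max-min fair throughputs. The closest dynamic result is that of Anselmi, D'Auria and Walton [1], who prove that a closed fluid network of processor sharing queues approaches its set of equilibria. Their theorem has no propagation delays, gives no rate of convergence, and leaves other disciplines open.

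We show that one mechanism at the sources serves for all four disciplines of [9]. Each source sends at a rate proportional to the unused part of its window. The rule itself is not new: it is essentially the Smith predictor control of Mascolo [8]. What we prove is that it makes the instantaneous rates converge globally and exponentially in arbitrary networks. No condition relates the gain to the delays. The routing matrix may have any rank, and saturated links may have empty queues. For FIFO we also determine the worst case order of the exponent and bound the error caused by packets and jitter.

Our Lyapunov function for FIFO is the entropy introduced by Bramson [2] for open networks (see also [1, 3]), with added terms for the sources and the propagation delays. For per flow scheduling we view a link as maximizing a backlog weighted utility, as in Walton [13]. The main new step is to bound the Lyapunov function by a constant times its own decrease over a fixed period. Fair queueing needs a separate argument, organized by the classical induction over bottleneck levels.

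Section 2 describes the model and proves a perturbation lemma for the sharing objectives. Section 3 treats FIFO, first for fluid and then for packets, followed by the other disciplines. Section 4 concludes.

## 2 Bandwidth sharing

### 2.1 Network model

There is a finite set $\mathcal L$ of links, with capacities $C_l>0$ and unlimited buffers. There are $R$ routes, each a nonempty sequence of at most $N$ distinct links. Route $r$ has window $B_r>0$ and always has data to send.

A route with $n$ links is a cycle of *stages* $k=(r,i)$, $0\le i\le n$. Stage $(r,0)$ is the source and stage $(r,i)$ is the route's passage through its $i$th link. We write $k\in r$ and $k\in l$ for the stages of a route and of a link, and $k^-$ for the stage preceding $k$ in its cycle. For a quantity indexed by routes, $z_k$ means $z_r$ with $k\in r$. The propagation delay from $k^-$ to $k$ is a constant $\theta_k\ge0$. At a source it includes the return of the acknowledgement.

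Let $D_k$ be the cumulative output of stage $k$. It is nondecreasing and locally absolutely continuous, and its values at negative times are part of the initial state. For $t\ge0$ the cumulative input is

$$A_k(t)=b_k+D_{k^-}(t-\theta_k),\tag{1}$$

where $b_{r,0}=B_r$ and $b_k=0$ at links. We require $Q_k=A_k-D_k\ge0$. At a link $Q_k$ is a backlog, and at a source it is the unused window. Write $a_k=\dot A_k$ and $d_k=\dot D_k$. Relations involving rates are understood almost everywhere. In particular $d_k=a_k$ where $Q_k=0$. Summing around a cycle gives

$$\sum_{k\in r}\Big(Q_k(t)+\int_{t-\theta_k}^t d_{k^-}\Big)=B_r .\tag{2}$$

Sources are *paced*. For some $\varepsilon>0$, the sending rate $d_{r,0}$ equals

$$x_r(t):=Q_{r,0}(t)/\varepsilon .\tag{3}$$

Thus $\varepsilon\dot x_r=a_{r,0}-x_r$. At constant rate, pacing delays the reuse of the window by $\varepsilon$. As in [9], the round trip time comprises every delay other than queueing at links, so

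$$T_r=\varepsilon+\sum_{k\in r}\theta_k .$$

Let $q_l=\sum_{k\in l}Q_k/C_l$. Links do not idle: $\sum_{k\in l}d_k\le C_l$, with equality when $q_l>0$. Link $l$ is FIFO if

$$D_k(\sigma_l(t))=A_k(t)\quad(k\in l,\ t\ge0),\qquad\text{where }\sigma_l(t)=t+q_l(t).\tag{4}$$

A *trajectory* is any solution of these relations for the discipline under study. Our results apply to every trajectory, so uniqueness of solutions is not needed. A *static regime* is a trajectory with constant rates. Convergence to an allocation $\lambda$ is measured by

$$\mathcal E(t)=\max_r|x_r(t)-\lambda_r|+\max_k\int_t^\infty|d_k(s)-\lambda_k|\,ds .$$

If $\mathcal E(t)$ is finite, each $D_k$ stays within $\mathcal E(t)$ of a fixed affine function after time $t$. Bounds on $\mathcal E$ therefore give convergence of the backlogs too.

We use the time scales

$$h_0=\frac{2\sum_rB_r}{\min_lC_l},\qquad h=h_0+\max_rT_r,\qquad H=(N+2)h .$$

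By (2), $q_l\le h_0/2$. The letters $c,K$ denote positive constants that may change from line to line but never depend on the trajectory or on time. A term $O(\eta)$ is at most $K\eta$ in absolute value.

### 2.2 Sharing objectives

Put $y_l(z)=\sum_{r\ni l}z_r$ and $\mathcal P=\{z\ge0: y_l(z)\le C_l\text{ for all }l\}$. For $\alpha\ge0$ consider the problem

$$\max_{z\in\mathcal P}\ W(z)=\sum_r w_r(z_r),\qquad w_r'(x)=(B_r-T_rx)\,x^{-\alpha},\tag{5}$$

with $x^{0}=1$. The values $\alpha=1,0,2$ give the objectives of Theorems 1, 2 and 4 of [9], respectively.

Each $w_r$ is strictly concave up to $B_r/T_r$ and decreasing beyond. Hence (5) has a unique solution $\lambda$. It satisfies $\lambda_r\le B_r/T_r$, and $\lambda_r>0$ if $\alpha>0$. Since $w_r''<0$ on $(0,B_r/T_r]$ and $w_r'<0$ beyond,

$$\big(w_r'(\lambda_r)-w_r'(x)\big)(x-\lambda_r)\ge c\,(x-\lambda_r)^2\tag{6}$$

on any compact subinterval of $(0,\infty)$, or of $[0,\infty)$ if $\alpha=0$. Let $J$ be such an interval.

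**Lemma 1.** *Let $z\in J^R$, $\mu_l\ge0$, $\nu_r\ge0$ and $\eta\ge0$ satisfy, for all $r$ and $l$,*

$$\Big|w_r'(z_r)+\nu_r-\sum_{l\in r}\mu_l\Big|\le\eta,\qquad y_l(z)\le C_l+\eta,$$

$$\mu_l>0\Rightarrow y_l(z)\ge C_l-\eta,\qquad \nu_r>0\Rightarrow z_r\le\eta .$$

*Then $|z-\lambda|\le K\eta$, where $K$ depends only on problem (5) and on $J$.*

**Proof.** As $J$ is bounded, we may assume that $\eta$ is small. Let $F$ be the set of $z'\in\mathcal P$ such that $y_l(z')=C_l$ whenever $\mu_l>0$, and $z'_r=0$ whenever $\nu_r>0$. The point $z$ violates each constraint of $F$ by at most $\eta$. There are finitely many possible constraint systems, and for an infeasible one the largest violation has a positive minimum on $J^R$. So $F\ne\emptyset$.

Hoffman's theorem [5] states that the distance from a point to a nonempty polyhedron is at most a constant, depending only on the constraint matrix, times the largest constraint violation. It provides $z'\in F$ with $|z'-z|\le K\eta$. Put $g_r=\sum_{l\in r}\mu_l-\nu_r$. Then $|g-\nabla W(z')|\le K\eta$ and

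$$g\cdot(z'-\lambda)=\sum_l\mu_l\big(C_l-y_l(\lambda)\big)+\sum_r\nu_r\lambda_r\ \ge\ 0\ \ge\ \nabla W(\lambda)\cdot(z'-\lambda).$$

Applying (6) on a slightly larger interval,

$$c|z'-\lambda|^2\le\big(g-\nabla W(z')\big)\cdot(z'-\lambda)\le K\eta|z'-\lambda| .$$

The lemma follows. □

## 3 Paced end to end window control

### 3.1 Proportional fairness

In this subsection, constants depend only on the routes and on the $C_l$, $B_r$ and $T_r$. They do not depend on how $T_r$ is divided between $\varepsilon$ and the $\theta_k$.

**Theorem 1.** *Suppose that sources are paced and links are FIFO. Let $\lambda$ maximize $\sum_r(B_r\log\lambda_r-T_r\lambda_r)$ on $\mathcal P$. Then every trajectory satisfies*

$$\mathcal E(t)\le K\varepsilon^{-3}e^{-c\varepsilon^2t},\qquad t\ge0,$$

*and its affine asymptote is a static regime.*

**Proof.** *Step 1: bounds on the rates.* After time $h$, acknowledgements arrive at rate at most $\max_l C_l$. Since $x_r(h)\le B_r/\varepsilon$, for $t>h$ we have

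$$x_r(t)\le\max_lC_l+(B_r/\varepsilon)e^{-(t-h)/\varepsilon}\le\max_lC_l+B_r/(t-h).$$

Hence a constant $M\ge\max_l C_l$ bounds all the $d_k$ after time $2h$ and all the $a_k$ after time $3h$.

At a link stage, (1) and (4) give

$$D_k(s+h)\ge D_{k^-}(s),\qquad s\ge0.\tag{7}$$

So $A_{r,0}(t)\ge B_r+D_{r,0}(0)$ for $t\ge(N+1)h$. The function $x_r(t)e^{t/\varepsilon}$ is nondecreasing. If $x_r$ vanished at such a time $t$, it would vanish on $[0,t]$, which would give $Q_{r,0}(t)\ge B_r$, a contradiction. From now on we take $t\ge H$, so that $0<x_r(t)\le M$.

*Step 2: the entropy decreases.* The map $\sigma_l$ is Lipschitz and nondecreasing. Its derivative is $\sum_{k\in l}a_k/C_l$ where $q_l>0$, and is $1$ where $q_l=0$. Changing variables in (4) yields

$$d_k(\sigma_l(t))\,\dot\sigma_l(t)=a_k(t).\tag{8}$$

Let $G_r(x)=x\log(x/\lambda_r)-x+\lambda_r$. Then $0\le G_r(x)\le(x-\lambda_r)^2/\lambda_r$, and $G_r''\ge1/M$ on $(0,M]$. Define

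$$V(t)=\sum_r\varepsilon G_r(x_r(t))+\sum_k\int_{t-\theta_k}^tG_k(d_{k^-})+\sum_lS_l(t),\tag{9}$$

$$S_l(t)=\int_t^{\sigma_l(t)}\sum_{k\in l}d_k\log\frac{d_k}{\lambda_k}.$$

Link $l$ is busy on $(t,\sigma_l(t))$. There the integrand of $S_l$ equals $\sum_{k\in l}G_k(d_k)+s_l$, where

$$s_l:=C_l-y_l(\lambda)=\sum_{k\in l}(d_k-\lambda_k).$$

Either $s_l=0$, or $s_l$ is a positive constant and $s_l\le(R/s_l)\sum_{k\in l}(d_k-\lambda_k)^2$. Therefore

$$0\le V(t)\le K\sum_r(x_r(t)-\lambda_r)^2+K\sum_k\int_{t-h}^{t+h}(d_k-\lambda_k)^2 .\tag{10}$$

In particular $V\le K$.

Both where $q_l>0$ and where $q_l=0$, we have $\sum_{k\in l}a_k\log\dot\sigma_l=C_l\dot\sigma_l\log\dot\sigma_l$, with $0\log0=0$. Also $\sum_{k\in l}(a_k-d_k)=C_l(\dot\sigma_l-1)$. With (8), this gives

$$\dot S_l=\sum_{k\in l}\big(G_k(a_k)-G_k(d_k)\big)-C_l\big(\dot\sigma_l\log\dot\sigma_l-\dot\sigma_l+1\big).$$

The last bracket is at least $c\dot q_l^2$ because $\dot\sigma_l$ is bounded. At a source, convexity gives

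$$\frac{d}{dt}\varepsilon G_r(x_r)=G_r'(x_r)(a_{r,0}-x_r)\le G_r(a_{r,0})-G_r(x_r)-\frac{\varepsilon^2\dot x_r^2}{2M}.$$

The middle sum in (9) has derivative $\sum_k(G_k(d_k)-G_k(a_k))$. Adding the three contributions,

$$\dot V\le-c\,\varepsilon^2\Big(\sum_r\dot x_r^2+\sum_l\dot q_l^2\Big).\tag{11}$$

*Step 3: a small decrease forces a small entropy.* Fix $t\ge H$ and put

$$I=[t,t+H],\qquad \eta^2=\int_I\Big(\sum_r\dot x_r^2+\sum_l\dot q_l^2\Big),\qquad z_r=x_r(t),\qquad\mu_l=\min_Iq_l .$$

On $I$ we have $x_r=z_r+O(\eta)$ and $q_l=\mu_l+O(\eta)$. We claim that

$$\|d_{r,i}-z_r\|_{L^2[t+ih,\,t+H]}\le K\eta .\tag{12}$$

This holds for $i=0$. Assume it for $i-1$. Let $k=(r,i)\in l$ and $u=t+(i-1)h+\theta_k$. Then $\|a_k-z_r\|_{L^2[u,t+H]}\le K\eta$. By (8), $|d_k(\sigma_l)-a_k|\le M|\dot q_l|$, so

$$\int_{\sigma_l(u)}^{\sigma_l(t+H)}(d_k-z_r)^2=\int_u^{t+H}\big(d_k(\sigma_l)-z_r\big)^2\dot\sigma_l\le K\eta^2 .$$

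Since $\sigma_l(u)\le t+ih$ and $\sigma_l(t+H)\ge t+H$, the claim follows.

Let $m=t+(N+1)h$. Then (12) covers $[m-h,m+h]$ for every stage. Averaging the output of link $l$ over this interval gives $y_l(z)\le C_l+O(\eta)$, and gives $y_l(z)=C_l+O(\eta)$ if $\mu_l>0$. By (4), for $k\in l$,

$$Q_k(m)=\int_m^{\sigma_l(m)}d_k=z_k\mu_l+O(\eta).$$

Equation (2) at time $m$ thus reads

$$B_r=z_r\Big(T_r+\sum_{l\in r}\mu_l\Big)+O(\eta).$$

For small $\eta$ this bounds $z_r$ away from zero. Dividing by $z_r$ and applying Lemma 1 with $\alpha=1$ and $\nu=0$, we get $|z-\lambda|\le K\eta$. For other $\eta$ this bound is trivial. Hence

$$|x_r(m)-\lambda_r|+\|d_k-\lambda_k\|_{L^2[m-h,m+h]}\le K\eta,\tag{13}$$

and (10) gives $V(m)\le K\eta^2$.

*Step 4: conclusion.* By (11),

$$V(t+H)\le V(m)\le K\eta^2\le K\varepsilon^{-2}\big(V(t)-V(t+H)\big).$$

Iteration gives $V(t+s)\le KV(t)e^{-c\varepsilon^2s}$. Also $\eta\le K\varepsilon^{-1}\sqrt{V(t)}$ in (13). Summing (13) over consecutive intervals, we obtain

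$$\mathcal E(t+s)\le K\varepsilon^{-3}\sqrt{V(t)}\;e^{-c\varepsilon^2s},\qquad t,s\ge H.\tag{14}$$

Take $t=H$. On $[0,2H]$ all output rates are at most $K/\varepsilon$, so the stated bound holds at all times.

Finally, (1), (3) and (4) pass to the affine asymptote. A link whose limiting backlog is positive is eventually always busy, so it has $y_l(\lambda)=C_l$. The asymptote is therefore a static regime. □

**Remark 1.** Applied to a static regime, Theorem 1 recovers the characterization of its rates in [9]. If the propagation delays are prescribed, with positive sum on each route, pacing moves the allocation by only $O(\varepsilon)$. Indeed, the paced static rates and queueing delays satisfy the hypotheses of Lemma 1 for the unpaced problem, with $\eta=\varepsilon$.

**Remark 2.** The order $\varepsilon^2$ is optimal in every network where two routes have the same sequence of links and the same delays. Take a static regime, and let $\tau=T_r+\sum_{l\in r}q_l=B_r/\lambda_r$ be the common cycle time of these two routes. Let $\tau_i$ be the total delay from the output of the source to that of stage $i$. Add $Y(t-\tau_i)$ to $D_{r,i}$ on one route and subtract it on the other. Link totals are unchanged and (4) still holds. Condition (3) becomes

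$$\varepsilon\dot Y(t)=Y(t-\tau+\varepsilon)-Y(t).$$

A small multiple of $\mathrm{Re}\,e^{pt}$ thus gives a trajectory whenever $(1+\varepsilon p)e^{p(\tau-\varepsilon)}=1$ and $\mathrm{Re}\,p\le0$. By the implicit function theorem there is a root

$$p=\frac{2\pi \mathrm i}{\tau}-\frac{2\pi^2\varepsilon^2}{\tau^3}+O(\varepsilon^3).$$

Without pacing, that is with $\varepsilon=0$ and $Q_{r,0}\equiv0$, the same construction gives rates that oscillate forever.

### 3.2 Packets and jitter

From now on constants may also depend on $\varepsilon$ and the $\theta_k$. Define a *$\delta$-trajectory* of the FIFO network by letting each $A_k$ be any nondecreasing right-continuous function with

$$|A_k(t)-b_k-D_{k^-}(t-\theta_k)|\le\delta\tag{15}$$

in place of (1). We keep $Q_k\ge0$, non-idling, (3) and (4).

This covers store and forward networks. The source runs the counter $D_{r,0}$ and releases a packet when the counter passes its last bit. At a link, $A_k$ counts the bits of fully received packets and $D_k$ counts transmitted bits. Suppose that the network starts empty, that packets have arbitrary sizes at most $\ell$, and that each hop adds an arbitrary order-preserving delay of at most $j$. Then (15) holds with $\delta=\ell+j\max_{l,r}\{C_l,B_r/\varepsilon\}$.

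Write

$$\|D-D'\|_t=\max_k\sup_{[t-h,t]}|D_k-D_k'|,\qquad\Delta(t)=\inf_{D^*}\|D-D^*\|_t,$$

where $D^*$ ranges over the static regimes of the fluid model. The network is *feedforward* if its links can be numbered so that every route visits them in increasing order.

**Theorem 2.** *In the setting of Theorem 1, suppose that all $\theta_k$ are positive. There are $K,c,\beta>0$, depending on the network and on $\varepsilon$, such that every $\delta$-trajectory with $0<\delta\le\delta_0:=\min_rB_r/(2N+2)$ satisfies*

$$\max_r|x_r(t)-\lambda_r|+\Delta(t)\le K\big(e^{-ct}+\delta^\beta\big),\qquad t\ge h .$$

*If the network is feedforward, one can take $\beta=1$.*

**Proof.** Equation (2) now holds up to an error $B_r/2$. So for $t\ge0$ we have $q_l\le3h_0/4$, the $d_k$ are bounded, and $|D_k-D_{r,0}|\le K$ for $k\in r$. A static regime remains one when a constant is added to all the counters of a route. Hence $\Delta(t)\le K$ for $t\ge h$. Also $\varepsilon|x_r(t)-\lambda_r|\le2\Delta(t)+\delta$, so it suffices to bound $\Delta$.

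*Step 1: comparison over a finite horizon.* We show that, for some constant $\Lambda>0$, any two $\delta$-trajectories satisfy

$$\|D-D'\|_{t+s}\le Ke^{\Lambda s}\big(\|D-D'\|_t+\delta\big),\qquad t\ge h,\ s\ge0.\tag{16}$$

Put $\theta=\min_k\theta_k$ and $\rho=\|D-D'\|_t+2\delta$. On $[t,t+\theta]$ we have $|A_k-A_k'|\le\rho$. Fix $v$ in this interval. At a source, the equation $\varepsilon\dot D_k=A_k-D_k$ gives $|D_k(v)-D_k'(v)|\le\rho$.

At a link, let $A^l$ and $D^l$ be the total input and output. Non-idling gives

$$D^l(v)=\min\Big\{D^l(t)+C_l(v-t),\ \inf_{t\le u\le v}\big[A^l(u)+C_l(v-u)\big]\Big\}.$$

The total outputs of the two trajectories therefore differ by at most $R\rho$.

To compare individual stages, let $u\in(v-h_0,v]$ be the first time at which $\sigma_l(u)\ge v$. By (4), $A_k(u-)\le D_k(v)\le A_k(u)$ for all $k\in l$. By (15) and continuity of $D_{k^-}$,

$$|D_k(v)-D_{k^-}(u-\theta_k)|\le\delta .$$

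Define $u'$ likewise for $D'$, and suppose by symmetry that $u\le u'$. Since $u-\theta_k\in[t-h,t]$ and $D'_{k^-}$ is nondecreasing, $D_k(v)-D_k'(v)\le\rho$ for all $k\in l$. The sum of these differences is at least $-R\rho$, so each has absolute value at most $2R\rho$. Iterating over intervals of length $\theta$ proves (16).

*Step 2: switching the errors off.* Given $D$ and $t\ge h$, let $D'$ agree with $D$ up to time $t$, and for $v\ge t$ use the inputs

$$A_k'(v)=\max\{A_k(t),\ b_k+D'_{k^-}(v-\theta_k)\}.$$

These inputs are known a time $\theta$ in advance, so the outputs can be constructed on successive intervals of length $\theta$. Data that arrived before $t$ keep their order of service, and data arriving together at $t$ are served route by route. The result is a $\delta$-trajectory.

In any $\delta$-trajectory, (7) holds with a loss of $\delta$. Thus $A_{r,0}(s+(N+1)h)\ge D_{r,0}(s)+B_r/2$. Since $h\ge\varepsilon$, (3) then gives $D_{r,0}(s+H)\ge D_{r,0}(s)+B_r/4$. As $|D_k-D_{r,0}|\le K$, there is a constant $t_1$ such that every counter gains at least $\delta_0$ in any period of length $t_1$. After time $t+t_1$, the maximum defining $A'_k$ is therefore attained by its second term. From then on $D'$ is an exact trajectory.

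Apply Theorem 1 to $D'$, and (16) to the pair $D,D'$. This gives

$$\Delta(t+s)\le Ke^{-cs}+Ke^{\Lambda s}\delta,\qquad t\ge h,\ s\ge0.$$

To bound $\Delta(v)$, take $s=\min\{v-h,\ \log(\delta_0/\delta)/(c+\Lambda)\}$ and $t=v-s$. This proves the first assertion with $\beta=c/(c+\Lambda)$.

*Step 3: feedforward networks.* Now let $\rho=\Delta(t)+\delta$. We show that the entropy of $D'$ is $O(\rho^2)$ after a bounded time. Let $s_{\min}$ be the smallest positive slack $s_l$, or $\infty$ if there is none. Put

$$L=h+2\sum_rB_r/s_{\min},\qquad t_2=t_1+|\mathcal L|L+H+h.$$

Comparing $D'$ with static regimes by (16) gives $x_r'=\lambda_r+O(\rho)$ on $[t,t+t_2]$.

Suppose that $\rho$ is small. We claim that the outputs of link number $l$ satisfy $d'_k=\lambda_k+O(\rho)$ on $[t+t_1+lL,\ t+t_2]$. By induction, its inputs satisfy this estimate from time $t+t_1+(l-1)L+\max_rT_r$ to time $t+t_2$. There are two cases.

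- If $s_l=0$, then $\dot\sigma'_l=1+O(\rho)$, and (8) transfers the estimate to the outputs within a time $h_0$.
- If $s_l>0$, any backlog drains at rate at least $s_l/2$. Once it is empty, the outputs equal the inputs.

This proves the claim. By (10), the entropy of $D'$ at time $t+t_2-h$ is at most $K\rho^2$. If $\rho$ is not small, the same bound holds because the entropy is bounded.

Using (14) for $D'$, and (16) as before, we get

$$\Delta(t+s)\le Ke^{-cs}\big(\Delta(t)+\delta\big)+Ke^{\Lambda s}\delta,\qquad s\ge t_2+H .$$

Fix $s$ so large that $Ke^{-cs}\le1/2$. Then $\Delta(t+s)\le\Delta(t)/2+K\delta$ for every $t\ge h$. Iteration gives the result with $\beta=1$. □

**Remark 3.** No exponent $\beta>1$ is possible in general. Condition (15) allows a window $B_r$ to act as $B_r-\delta$. For a single route on an unsaturated link, this changes the rate by $\delta/T_r$.

### 3.3 Maximum throughput and minimum potential delay

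We return to the fluid model and let links keep one queue per flow. For $\alpha>0$, the *$\alpha$-rule* divides the capacity of a nonempty link in proportion to the $Q_k^{1/\alpha}$. For $\alpha=0$ it serves only the longest queues, with ties resolved arbitrarily. The cases $\alpha=0$ and $\alpha=2$ are the longest queue first and square root disciplines of [9].

**Theorem 3.** *Suppose that sources are paced and all links use the $\alpha$-rule for the same $\alpha\ge0$. Let $\lambda$ solve (5). There are $K,c>0$, depending on the network, $\varepsilon$ and $\alpha$, such that every trajectory satisfies $\mathcal E(t)\le Ke^{-ct}$ for $t\ge0$.*

**Proof.** *Step 1: bounds on the rates.* The upper bound $M$ in Theorem 1 did not use FIFO. When $\alpha>0$ we also need a positive lower bound.

In that case $d_k\ge cQ_k^{1/\alpha}$ at links and $d_k=Q_k/\varepsilon$ at sources. So $Q_k\le B_r/(2N+2)+Kd_k$ for $k\in r$. Suppose that source $r$ sends less than $B_r$ during $[t,t+L]$. Since $0\le D_{r,0}-D_k\le B_r$, each of its stages then outputs at most $2B_r$. Integrating (2) over $[t+h,t+L]$ gives $(L-h)B_r/2\le K$, which fails for a large constant $L$. For this $L$, monotonicity of $x_re^{t/\varepsilon}$ yields $x_r(t+L)\ge e^{-L/\varepsilon}B_r/L$ for all $t\ge0$.

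The lower bound propagates along the route. Suppose that $k\in l$ and that $a_k\ge c_1>0$ after a bounded time. Put $f=Q_k-\kappa\sum_{j\in l}Q_j$. Where $f<0$, we have

$$\dot f\ge c_1-C_l(R\kappa)^{1/\alpha}-\kappa RM\ge c_1/2$$

for a small constant $\kappa>0$. So $f\ge0$ after a further bounded time. Then $d_k\ge C_l\kappa^{1/\alpha}/R$ where $q_l>0$, and $d_k=a_k$ where $q_l=0$.

Thus, for every $\alpha\ge0$, all rates lie after a bounded time in a fixed interval $J$ of the kind allowed in Lemma 1. We take $J$ to contain the $\lambda_r$ and work after that time.

*Step 2: a Lyapunov function.* Define $G_r$ by $G_r''(x)=x^{-\alpha}$ and $G_r(\lambda_r)=G_r'(\lambda_r)=0$. Define $V$ by (9), now with

$$S_l(t)=\max\Big\{\sum_{k\in l}Q_k(t)G_k'(v_k):\ v_k\in J,\ \sum_{k\in l}v_k\le C_l\Big\}.$$

The function $S_l$ is bounded and Lipschitz, and the choice $v=\lambda$ shows that it is nonnegative. The maximum is attained at $v=d(t)$. This is clear if the link is empty or $\alpha=0$. Otherwise it follows from concavity, because the link is fully used and the partial derivatives $Q_kd_k^{-\alpha}$ are equal and positive.

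For almost every $t$, the function $s\mapsto S_l(s)-\sum_{k\in l}Q_k(s)G_k'(d_k(t))$ is thus differentiable and minimal at $s=t$. Therefore

$$\dot S_l=\sum_{k\in l}G_k'(d_k)(a_k-d_k)\le\sum_{k\in l}\big(G_k(a_k)-G_k(d_k)-c(a_k-d_k)^2\big).$$

The sources and propagation delays contribute as in Theorem 1, so

$$\dot V\le-c\sum_k(a_k-d_k)^2 .$$

*Step 3: a small decrease forces a small $V$.* Let $\eta^2=\int_t^{t+H}\sum_k(a_k-d_k)^2$ and $z_r=x_r(t)$. Then $x_r=z_r+O(\eta)$ on $[t,t+H]$, and (12) follows from the triangle inequality. We can therefore choose a time $m'\in[t+(N+1)h,t+H]$ at which all the relations above hold and $d_k=z_k+O(\eta)$ for every $k$. At this time put

$$\mu_l=\max_{k\in l}Q_kd_k^{-\alpha},\qquad\pi_k=\mu_l-Q_kd_k^{-\alpha}\quad(k\in l),\qquad\nu_r=\sum_{i\ge1}\pi_{r,i}.$$

Under the $\alpha$-rule, $\pi_k>0$ only if $\alpha=0$ and $d_k=0$. Also $\mu_l>0$ only if $\sum_{k\in l}d_k=C_l$. Multiplying (2) by $z_r^{-\alpha}$ gives

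$$w_r'(z_r)=\sum_{l\in r}\mu_l-\nu_r+O(\eta).$$

Lemma 1 yields $|z-\lambda|\le K\eta$, and hence (13). Expanding $G_k'$ about $d_k$,

$$S_l(m')=\sum_{k\in l}(\mu_l-\pi_k)(d_k-\lambda_k)+O(\eta^2)=\mu_l\big(C_l-y_l(\lambda)\big)+\sum_{k\in l}\pi_k\lambda_k+O(\eta^2).$$

If $\mu_l>0$, the constant $C_l-y_l(\lambda)$ is $O(\eta)$, so it is zero when $\eta$ is small. The same applies to $\lambda_k$ if $\pi_k>0$. Thus $S_l(m')\le K\eta^2$ for small $\eta$, and by boundedness for all $\eta$. Since $G_r(x)\le K(x-\lambda_r)^2$ on $J$, we get $V(m')\le K\eta^2$. The estimates in Step 4 of Theorem 1 now complete the proof. □

### 3.4 Max-min fairness

Under fair queueing, $Q_k>0$ and $k\in l$ imply $d_k=\max_{j\in l}d_j$. Let $\lambda\in\mathcal P$ be the max-min fair allocation subject to $\lambda_r\le B_r/T_r$. Each route then either has $\lambda_r=B_r/T_r$ or crosses a *bottleneck*, that is, a saturated link on which no route has a larger allocation.

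**Theorem 4.** *Suppose that sources are paced and all links use fair queueing. There are $K,c>0$, depending on the network and on $\varepsilon$, such that every trajectory satisfies $\mathcal E(t)\le Ke^{-ct}$ for this allocation and all $t\ge0$.*

**Proof.** Rates are bounded, so we may disregard a bounded initial period. Call a function $f$ *negligible* if $\int_t^\infty|f|\le Ke^{-ct}$ uniformly over trajectories. We show that each $d_k-\lambda_k$ is negligible, by induction over the values $v$ taken by the $\lambda_r$, in increasing order.

Assume that $\xi=\sum_{k:\lambda_k<v}|d_k-\lambda_k|$ is negligible. For a link carrying a route with $\lambda_r\ge v$, put

$$v_l=\frac{C_l-\sum_{r\ni l:\,\lambda_r<v}\lambda_r}{\#\{r\ni l:\lambda_r\ge v\}}\ \ge v .$$

Fair queueing guarantees that

$$k\in l,\ Q_k>0\ \Longrightarrow\ d_k\ge v_l-\xi .\tag{17}$$

*Step 1: lower bound.* Fix a route with $\lambda_r\ge v$ and put $\Theta=T_r-\varepsilon$. Let $\tau_i$ now denote the propagation delay from the output of stage $i$ onward to the source. Define

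$$P(t)=\sum_{i\ge1}Q_{r,i}(t-\tau_i),\qquad\zeta(t)=\sum_{i\ge1}\xi(t-\tau_i).$$

The sum defining $P$ telescopes, which gives

$$\varepsilon x_r(t)+\int_{t-\Theta}^tx_r+P(t)=B_r\ge vT_r.\tag{18}$$

Empty queues pass their input on unchanged. So if $P(t)=0$, then $a_{r,0}(t)=x_r(t-\Theta)$. If $P(t)>0$, then $a_{r,0}(t)$ is the output of the last nonempty queue in the sum, and is at least $v-\zeta(t)$ by (17). The deficit $u=v-x_r$ therefore satisfies

$$\varepsilon\dot u(t)\le-u(t)+u(t-\Theta)^+\mathbf 1_{\{P(t)=0\}}+\zeta(t).\tag{19}$$

Put $F(t)=\sup_{s\ge t-\Theta}u(s)^+$ and $Z(t)=\varepsilon^{-1}\int_t^\infty\zeta$. Comparing $u$ with the nondecreasing supersolution $s\mapsto\max_{[t-\Theta,t]}u^++\varepsilon^{-1}\int_t^{\max(s,t)}\zeta$ gives

$$F(t)\le\max_{[t-\Theta,t]}u^++Z(t).\tag{20}$$

There is an $s_0\in[t,t+T_r]$ with $u(s_0)\le F(t)/2+Z(t)$. This is clear unless $u>0$ throughout the interval. In that case (18) forces $P>0$ on its final part $[t+\Theta,t+T_r]$, which has length $\varepsilon$. Then (19) gives $u(t+T_r)\le e^{-1}F(t)+Z(t)$.

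After time $t$, the function $f=F(t)-u$ satisfies $\varepsilon\dot f\ge-f-\zeta$. Integrating from $s_0$, we find

$$f\ge\tfrac12e^{-2T_r/\varepsilon}F(t)-2Z(t)\quad\text{on }[t+T_r,t+2T_r].$$

By (20), $F(t+2T_r)\le(1-c)F(t)+3Z(t)$, so $F$ decays exponentially. At link stages, (17) gives $(v-d_k)^+\le(v-a_k)^++\xi$. Hence $(v-d_k)^+$ is negligible at every stage of every route with $\lambda_r\ge v$.

*Step 2: upper bound.* Now let $\lambda_r=v$. If $B_r=vT_r$, then (18) gives $\varepsilon(x_r(t)-v)\le\Theta F(t)$, so $x_r-v$ is negligible. If $k\in r$ lies at a bottleneck $l$ of the route, then

$$d_k-v\le\sum_{j\in l,\ j\ne k}(\lambda_j-d_j)^+ .$$

All $\lambda_j$ here are at most $v$, so $d_k-v$ is negligible. The route therefore has at least one stage with negligible error.

It remains to carry this property around the cycle. Suppose that $a_k-v$ is negligible.

- If $k$ is the source, $\varepsilon\dot x_r=a_k-x_r$ shows that $|x_r(t)-v|$ decays exponentially.
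- If $k\in l$ and $v_l=v$, feasibility of $\lambda$ makes $l$ a bottleneck of the route, a case already treated.
- If $k\in l$ and $v_l>v$, then (17) and $Q_k\le B_r$ give $\dot Q_k\le-(v_l-v)Q_k/B_r+\xi+|a_k-v|$. So $Q_k$ decays exponentially. For $t'>t$ we have $\int_t^{t'}(d_k-v)\le Q_k(t)+\int_t^\infty|a_k-v|$. Together with Step 1, this shows that $d_k-v$ is negligible.

One full turn completes the induction and gives the pointwise bound on $x_r$. □

**Remark 4.** Without pacing, fair queueing can miss this allocation even on average. Take one link of unit capacity, with $(B_1,T_1)=(1/2,2)$ and $(B_2,T_2)=(3/4,1)$. Then $\lambda=(1/4,3/4)$. Let route 1 reach the link at rate $1/2$ during the intervals $[2n,2n+1]$ and at rate zero otherwise. It is never queued, so this pattern reproduces itself. Route 2 is served at most $1/2$ in each of these intervals, and at most its window $3/4$ in each remaining unit interval. Its throughput is at most $5/8$.

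## 4 Conclusion

The allocations found in [9] were properties of a regime assumed to be established. With any positive amount of pacing at the sources, all four are reached exponentially fast from every initial state of the fluid model, whatever the topology and the propagation delays. For FIFO, reducing the pacing constant reduces the added delay but slows convergence, with a worst case exponent of order $\varepsilon^2$. When propagation delays are positive, the FIFO allocation also describes packet networks with bounded jitter, and the error has the optimal order in feedforward networks.

We do not know whether $\beta=1$ holds when the routes form cycles among the links. Our constants also depend on the network, notably through the smallest spare capacity of an unsaturated link, and we have not estimated how they grow with its size.

## References

[1] J. Anselmi, B. D'Auria and N. Walton, Closed queueing networks under congestion: nonbottleneck independence and bottleneck convergence. *Math. Oper. Res.* 38 (2013) 469–491.

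[2] M. Bramson, Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Systems* 22 (1996) 5–45.

[3] M. Bramson, B. D'Auria and N. Walton, Proportional switching in first-in, first-out networks. *Oper. Res.* 65 (2017) 496–513.

[4] E. L. Hahne, Round-robin scheduling for max-min fairness in data networks. *IEEE J. Sel. Areas Commun.* 9 (1991) 1024–1039.

[5] A. J. Hoffman, On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952) 263–265.

[6] K. Jacobsson, L. Andrew, A. Tang, K. Johansson, H. Hjalmarsson and S. Low, ACK-clocking dynamics: modelling the interaction between windows and the network. *Proc. IEEE INFOCOM*, 2008.

[7] F. Kelly, Charging and rate control for elastic traffic. *Europ. Trans. Telecom.* 8 (1997) 33–37.

[8] S. Mascolo, Congestion control in high-speed communication networks using the Smith principle. *Automatica* 35 (1999) 1921–1935.

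[9] L. Massoulié and J. Roberts, Bandwidth sharing: objectives and algorithms. *Proc. IEEE INFOCOM*, 1999.

[10] J. Mo and J. Walrand, Fair end-to-end window-based congestion control. *IEEE/ACM Trans. Networking* 8 (2000) 556–567.

[11] A. Tang, L. Andrew, K. Jacobsson, K. Johansson, H. Hjalmarsson and S. Low, Queue dynamics with window flow control. *IEEE/ACM Trans. Networking* 18 (2010) 1422–1435.

[12] N. Walton, Proportional fairness and its relationship with multi-class queueing networks. *Ann. Appl. Probab.* 19 (2009) 2301–2333.

[13] N. Walton, Concave switching in single and multihop networks. arXiv:1404.2725 (2014).
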